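\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\R{\mathbb R}
\def\Exp{\mathbb E}
\def\Ecal{\mathcal E}
\def\Pcal{\mathcal P}
\def\Xcal{\mathcal X}
\def\Vcal{\mathcal V}
\def\Dcal{\mathcal D}
\def\Kcal{\mathcal K}
\def\Zcal{\mathcal Z}
\def\Smove{\mathcal S_{\mathrm{move}}}
\def\Sfit{\mathcal S_{\mathrm{fit}}}
\def\OPT{\mathrm{OPT}}
\def\Reg{\mathrm{Reg}}
\def\one{\mathbf 1}
\def\defin{\triangleq}
\def\eps{\varepsilon}
\DeclareMathOperator{\arcsinh}{arcsinh}

\title{Online regret and the offline cost of pacing\\ for non-additive long-term constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study 1-lookahead online optimization with a non-additive convex penalty on long-term constraints. The input is arbitrary and the benchmark is the dynamic offline optimum. Suppose that resources can be exchanged in only finitely many directions, as in ad allocation with impression targets. We show that an online algorithm then loses at most $O(\log T)$ times what an offline planner loses by having to pace its consumption evenly ($O(\log^2T)$ if the penalty is not separable). For $m$ ads, the best such ratio is $m^2$ up to logarithmic factors. For separable penalties we also obtain a sharp trade-off. If some solution is $\Gamma$-suboptimal and stays within $M\ge1$ of even pacing, then regret $(1+\gamma)\Gamma+O(M\log(T)/\gamma)$ is attainable, and the dependence on $M$, $T$ and $\gamma$ is optimal. No guarantee of this form holds for any infinite set of exchange directions.
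\end{abstract}

\section{Introduction}

In online allocation, a player receives $T$ requests one at a time. Each decision earns a reward and consumes some of $m$ resources, and consumption is judged only at the end of the game. On arbitrary inputs, the regret against the best sequence of decisions can be linear in $T$, because the player cannot know whether to spend early or late \citep{BalseiroGur}. On stochastic inputs, it is of order $\sqrt T$ \citep{Agrawal,Balseiro}, and nearly logarithmic under regularity conditions \citep{LiYe}. Real traffic fits neither model. One would therefore like to know which property of an \emph{individual} input makes small regret possible.

\citet{Jenatton} proposed such a property. They penalize the average constraint residual by a convex function, and consider the largest deviation $M_e$ of the optimal solution's cumulative residual from a straight line. Their unnormalized regret bound is $O((1+M_e)\log T)$ for smooth penalties. For non-smooth penalties, which are the ones that encode budgets exactly, it is $O((1+M_e)\sqrt T)$. Tuning their step size to $M_e$ improves this to $O(\sqrt{(1+M_e)T})$. Two difficulties remain. First, the bound is at least $\sqrt T$ however evenly the optimum is paced. Second, $M_e$ is fragile: changing each reward by $1/T$ can move it from $0$ to order $T$.

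Later work restricts the comparator instead. \citet{Stradi} obtain rates of order $\sqrt T$ against strategies that follow a spending plan. \citet{Braverman25} allow deviations from the plan, measured by an earth mover's distance. The closest result is that of \citet{Braverman26}, who obtain regret $O(M\sqrt{\log F})$ against $F$ given experts whose cumulative spending stays within $M$ of a plan. For the class of all evenly paced sequences of decisions, however, $\log F$ is linear in $T$. The random-walk lower bound of \citet{Braverman25} also shows that polynomial regret against evenly paced comparators cannot always be avoided.

In such hard instances, every evenly paced solution is far from optimal. We show that this is no accident, provided that the alternatives in each round differ in consumption along finitely many directions. This condition holds for weighted matching of impressions to ads, for network revenue management, and for packing problems with bounded integer sizes. It places no restriction on rewards. Without rewards, finiteness is known to produce horizon-free stability, as in the perceptron cycling theorem \citep{BlockLevin}, adversarial load balancing \citep{AKK} and Max-Weight scheduling \citep{STG}. With rewards, the optimal prices must be learned at the same time, from requests that may be arbitrarily close to ties.

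\paragraph{Contributions.}
We introduce the \emph{cost of pacing} $\Delta$ of an input: the least value of suboptimality plus deviation from even pacing over all offline solutions. It is at most $M_e$ and is stable under perturbations. We give a deterministic algorithm that does not know $\Delta$ and has regret $O((1+\Delta)\log T)$ for separable penalties. A variant covers every Lipschitz convex penalty (Theorem~\ref{thm:main}). We then prove a bound with leading constant $1+\gamma$. Up to a logarithm, it replaces the horizon $T$ in the rate $\sqrt{MT}$ by the suboptimality of the comparator (Theorem~\ref{thm:sharp}). Finally, we show that this trade-off is optimal, that our $m^2$ dependence for ad allocation is necessary, and that such bounds hold \emph{only} for finite sets of directions (Theorem~\ref{thm:lower}).

\section{Problem statement}

Let $T\ge2$. In round $t$ the player sees $(f_t,A_t,b_t,\Xcal_t)$ and then chooses $x_t\in\Xcal_t$. Write $e_t(x)\defin A_tx-b_t\in\R^m$. Following \citet{Jenatton}, the objective is
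\[
\Pcal(x)\defin\frac1T\sum_{t=1}^Tf_t(x_t)-\Ecal(\bar e),\qquad \bar e\defin\frac1T\sum_{t=1}^Te_t(x_t).
\]
We work with the unnormalized quantities
\[
\OPT\defin T\max_x\Pcal(x),\qquad \Reg(x)\defin\OPT-T\Pcal(x),\qquad
M_e(x)\defin\max_t\Big\|\sum_{s\le t}\big(e_s(x_s)-\bar e\big)\Big\|_1 .
\]
At an optimum $x^\star$, the last quantity is the $M_e$ of \citet{Jenatton}, measured here in the $\ell_1$ norm.

We also allow the pacing target to vary. A \emph{plan} $\xi$ is a sequence of pairs $\xi_t=(x_t,z_t)\in\Xcal_t\times\R^m$. In round $t$ it pays the penalty on the target $z_t$ and carries the remaining residual forward as a backlog $q_t$:
\[
r_t(\xi_t)\defin f_t(x_t)-\Ecal(z_t),\qquad y_t(\xi_t)\defin e_t(x_t)-z_t,\qquad q_t\defin\sum_{s\le t}y_s(\xi_s).
\]
Its suboptimality and its largest backlog are
\[
\Gamma(\xi)\defin\OPT-\sum_{t=1}^Tr_t(\xi_t)+\|q_T\|_1,\qquad M(\xi)\defin\max_t\|q_t\|_1 .
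\]
Our penalties are convex and $1$-Lipschitz, so Jensen's inequality gives $0\le\Reg(x)\le\Gamma(\xi)$. The constant target $z_t=\bar e$ gives $\Gamma(\xi)=\Reg(x)$ and $M(\xi)=M_e(x)$. The cost of pacing and its constant-target version are
\begin{equation}\label{eq:delta}
\Delta\defin\min_\xi\{\Gamma(\xi)+M(\xi)\}\ \le\ \Delta_0\defin\min_x\{\Reg(x)+M_e(x)\}\ \le\ M_e(x^\star).
\end{equation}

The last inequality can be very loose. Take one ad, $\Ecal=|\cdot|$, $\Xcal_t=[0,1]$ and $e_t(x)=x-\frac12$. Let the unit reward be $\frac12+\frac1T$ in the first half of the game and $\frac12$ afterwards. Then $M_e(x^\star)=T/4$, whereas $x_t\equiv\frac12$ shows that $\Delta_0\le\frac14$.

We seek an online plan $\hat\xi$ whose cost $\Gamma(\hat\xi)+M(\hat\xi)$ is within a logarithmic factor of $\Delta$. Such a guarantee is both a regret bound and a competitive ratio.

\section{Analysis}

We first analyze a dual algorithm driven by a sequence of reference values, which we call anchors. We then give two ways of choosing the anchors. All proofs are in the Appendix. The letters $C$ and $c$ denote positive absolute constants, and $[a]_\pm\defin\max\{\pm a,0\}$.

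\subsection{Lagrangian formulation and exchanges}

We assume the following throughout.

\smallskip
\textbf{(A1)} The penalty $\Ecal:\R^m\to\R$ is convex and $1$-Lipschitz for $\|\cdot\|_1$.

\textbf{(A2)} Each $\Xcal_t$ is compact and convex, $f_t$ is concave and continuous, and $\|e_t(x)\|_1\le G$ on $\Xcal_t$.
\smallskip

\noindent Other Lipschitz constants are handled by rescaling the objective. By (A1), the domain $\Lambda$ of the conjugate $\Ecal^\star$ lies in $[-1,1]^m$. For $\lambda\in\Lambda$, define the dual function and the gap of a pair by
\begin{align*}
\Dcal_t(\lambda)&\defin\max_{x\in\Xcal_t}\{f_t(x)-\lambda^\top e_t(x)\}+\Ecal^\star(\lambda)=\sup_{\xi_t}\{r_t(\xi_t)-\lambda^\top y_t(\xi_t)\},\\
g_t(\xi_t,\lambda)&\defin\Dcal_t(\lambda)-r_t(\xi_t)+\lambda^\top y_t(\xi_t)\ \ge0 .
\end{align*}
The minimax theorem gives $\OPT=\min_{\lambda\in\Lambda}\sum_t\Dcal_t(\lambda)$. Fix a minimizer $\lambda^\star$. Every plan then satisfies
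\begin{equation}\label{eq:gap}
\sum_{t=1}^Tg_t(\xi_t,\lambda^\star)\le\Gamma(\xi).
\end{equation}

Let $\Vcal=-\Vcal$ be a finite set of $\ell_1$-unit vectors that contains the coordinate vectors $\one_1,\dots,\one_m$. An \emph{exchange} is a triple $(\rho,\delta,v)\in\R\times\R_+\times\Vcal$. It changes the reward by $\rho$ and the residual by $\delta v$. Our structural assumption says that two decisions differ by exchanges that can be carried out separately.

\smallskip
\textbf{(A3)} For all $t$ and $x,x'\in\Xcal_t$, there are finitely many exchanges $(\rho_k,\delta_k,v_k)$ with
\[
\sum_k\rho_k=f_t(x')-f_t(x),\qquad\sum_k\delta_kv_k=A_t(x'-x),\qquad\sum_k\delta_k\le2G,
\]
such that, for each set $J$ of indices, some $x_J\in\Xcal_t$ satisfies $f_t(x_J)\ge f_t(x)+\sum_{k\in J}\rho_k$ and $A_t(x_J-x)=\sum_{k\in J}\delta_kv_k$.
\smallskip

\noindent Let $K\defin|\Vcal|$. Let $\chi\ge1$ be the largest absolute entry of $U^{-1}$, over all invertible matrices $U$ with columns in $\Vcal$. The player knows $\Ecal$, $\Vcal$, $G$ and $T$. The next assumption is in force in Lemmas~\ref{lem:exchange}--\ref{lem:chase}, and Theorem~\ref{thm:main} shows how to remove it.

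\smallskip
\textbf{(A4)} The penalty is separable: $\Ecal(z)=\sum_j\Ecal_j(z_j)$.

\begin{lemma}\label{lem:exchange}
For any pairs $\xi_t=(x,z)$ and $\xi_t'=(x',z')$, there are exchanges with $\sum_k\rho_k=r_t(\xi'_t)-r_t(\xi_t)$, $\sum_k\delta_kv_k=y_t(\xi'_t)-y_t(\xi_t)$ and $\sum_k\delta_k\le2G+\|z-z'\|_1$, such that for all $\lambda\in\Lambda$,
\[
\sum_k[\rho_k-\delta_kv_k^\top\lambda]_+\le g_t(\xi_t,\lambda),\qquad
\sum_k[\rho_k-\delta_kv_k^\top\lambda]_-\le g_t(\xi'_t,\lambda).
\]
\end{lemma}

\subsection{Controlling the error in the dual variables}

A dual method maps its backlog to a price. Ideally it would use the difference between its own backlog and the comparator's, but the latter is unknown. For gradient descent with step $\eta$, the resulting price error is of order $\eta M$ in every round. This is the source of the rate $\sqrt{MT}$. We choose a geometry in which the error on each exchange price $v^\top\lambda$ is instead a small \emph{fraction} of its distance to an anchor.

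Fix $M\ge0$, $\eps\in(0,1/20]$ and anchors $p_t=(p_{t,v})_{v\in\Vcal}\in[-1,1]^\Vcal$. Put
\[
W\defin\frac{\chi(M+G)}{\eps},\quad Q\defin W\log(5T),\quad
h(s)\defin\int_0^s\arcsinh(Tu)\,du,\quad H_t(\lambda)\defin W\sum_{v\in\Vcal}h(v^\top\lambda-p_{t,v}).
\]
The function $h$ is the hyperbolic entropy of \citet{Ghai}. We apply it to all exchange prices, and not only to the coordinates of $\lambda$.

\begin{algorithm}[h]
\caption{Anchored dual descent}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $M$, $\eps$ and an online rule for the anchors. Set $\hat q_0=0$.
\FOR{$t=1$ {\bfseries to} $T$}
\STATE Observe round $t$ and compute $p_t$
\STATE $\hat\lambda_t=\arg\min_{\lambda\in\Lambda}\{H_t(\lambda)+\Ecal^\star(\lambda)-\lambda^\top\hat q_{t-1}\}$
\STATE Play any $\hat x_t\in\arg\max_{x\in\Xcal_t}\{f_t(x)-\hat\lambda_t^\top e_t(x)\}$
\STATE $\hat z_t=\hat q_{t-1}-\nabla H_t(\hat\lambda_t)$ and $\hat q_t=\hat q_{t-1}+e_t(\hat x_t)-\hat z_t$
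\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:stable}
Suppose that $\lambda,\mu\in\R^m$ satisfy $\|\nabla H_t(\mu)-\nabla H_t(\lambda)\|_1\le M+G$. Then for every $v\in\Vcal$,
\[
|h'(v^\top\mu-p_{t,v})-h'(v^\top\lambda-p_{t,v})|\le\eps .
\]
Consequently, every real $w\ge v^\top\lambda$ satisfies $v^\top\mu\le w+2\eps(|w-p_{t,v}|+1/T)$.
\end{lemma}

Let $\hat\xi=(\hat x_t,\hat z_t)_t$ be the plan produced by Algorithm~\ref{alg}, and let $\xi$ be any plan with $M(\xi)\le M$. Let $J_t$ index the exchanges that Lemma~\ref{lem:exchange} provides for $\xi_t$ and $\xi'_t=\hat\xi_t$. Define
\[
\Smove\defin\sum_{t<T}\|p_{t+1}-p_t\|_1,\qquad \Sfit\defin\sum_{t=1}^T\sum_{k\in J_t}|\rho_k-\delta_kp_{t,v_k}| .
\]

\begin{lemma}\label{lem:regret}
We have $M(\hat\xi)+M(\xi)\le2KQ$, and $\sum_{k\in J_t}\delta_k\le3KQ$ for all $t$. Moreover,
\begin{equation}\label{eq:three}
\Gamma(\hat\xi)-\Gamma(\xi)\le3KQ+Q\,\Smove+2\eps\,\Sfit .
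\end{equation}
\end{lemma}

Suppose that we could take $p_{t,v}=v^\top\lambda^\star$. Then $\Smove=0$, and $\Sfit\le\Gamma(\xi)+\Gamma(\hat\xi)$ by Lemma~\ref{lem:exchange} and \eqref{eq:gap}. The term in $\Gamma(\hat\xi)$ could then be absorbed into the left side of \eqref{eq:three}. We next obtain the same effect without knowing $\lambda^\star$.

\subsection{Estimating the anchors}

\textbf{Level-set anchors.} The first rule bounds each exchange price from below. Given $B>0$, set
\[
F_t\defin\sum_{s\le t}\Dcal_s,\qquad \Kcal_t\defin\{\lambda\in\Lambda:F_t(\lambda)\le\min F_t+2B\},\qquad
p_{t,v}\defin\max_{s\le t}\min_{\lambda\in\Kcal_s}v^\top\lambda .
\]
These anchors need not come from a common price vector. In return, each of them is monotone in $t$.

\begin{lemma}\label{lem:level}
If $B\ge\Delta$, then Algorithm~\ref{alg} with level-set anchors, $M=B$ and $\eps=1/20$ satisfies
\[
\Gamma(\hat\xi)+M(\hat\xi)\le CK\chi(B+G)\log T.
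\]
\end{lemma}

\textbf{Chasing anchors.} The second rule tracks a price that explains the player's own past decisions. It uses the following result of \citet[Theorem~1.1 in arXiv:1905.11968]{Sellke}. In any $m$-dimensional normed space there is an online algorithm that starts at $\pi_0=0$, receives convex functions $\phi_t:\R^m\to\R_+$, and chooses $\pi_t$ after seeing $\phi_t$, such that
\begin{equation}\label{eq:sellke}
\sum_t\phi_t(\pi_t)\le\Omega,\qquad\sum_t\|\pi_t-\pi_{t-1}\|\le(m+1)\Omega .
\end{equation}
Here $\Omega$ is the least value of $\sum_t(\phi_t(u_t)+\|u_t-u_{t-1}\|)$ over paths with $u_0=0$.

Let $L\defin mKQ/\eps$. We run this algorithm in $\ell_\infty$, and after round $t$ we give it
\[
\phi_t(\pi)\defin\inf_{\lambda\in\Lambda}\big\{g_t(\hat\xi_t,\lambda)/L+\|\pi-\lambda\|_\infty\big\}.
\]
We clip its outputs to $[-1,1]^m$, which increases neither sum in \eqref{eq:sellke}, and set $p_{t,v}\defin v^\top\pi_{t-1}$.

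\begin{lemma}\label{lem:chase}
With chasing anchors, $(1-7\eps)\Gamma(\hat\xi)\le(1+2\eps)\Gamma(\xi)+11mKQ$ for every plan with $M(\xi)\le M$.
\end{lemma}

\subsection{Main results and discussion}

\begin{theorem}\label{thm:main}
Under (A1)--(A4), there is a deterministic online algorithm, given no information about $\Delta$, such that on every input
\[
\Reg(\hat x)\le\Gamma(\hat\xi)+M(\hat\xi)\le CK\chi\,(\Delta+G)\log T .
\]
Under (A1)--(A3) alone, there is such an algorithm with $\Reg(\hat x)\le CmK\chi\,(\Delta_0+G)\log^2T$.
\end{theorem}

\begin{theorem}\label{thm:sharp}
Assume (A1)--(A4), and let $M\ge0$ and $\gamma\in(0,1]$. Algorithm~\ref{alg} with chasing anchors and $\eps=\gamma/20$ satisfies, on every input,
\[
\Reg(\hat x)\le(1+\gamma)\min_{\xi:\,M(\xi)\le M}\Gamma(\xi)+\frac{CmK\chi\,(M+G)\log T}{\gamma}.
\]
\end{theorem}

To interpret these bounds, regard $\Vcal$ and $G$ as fixed. By \eqref{eq:delta}, Theorem~\ref{thm:main} gives regret $O((1+M_e)\log T)$ with no smoothness of the penalty. \citet{Jenatton} show that sub-Gaussian optimal residuals with constant mean give $M_e=\tilde O(\sqrt T)$ in expectation. Their non-smooth bound is then linear in $T$, and its tuned version is $\tilde O(T^{3/4})$. Ours is $\tilde O(\sqrt T)$. Thus the usual stochastic rate follows, up to logarithms, from the existence of one near-optimal solution with square-root fluctuations.

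Given $\Gamma$ and $M\ge1$, we can tune $\gamma$ in Theorem~\ref{thm:sharp}. Every $x$ with $\Reg(x)\le\Gamma$ and $M_e(x)\le M$ then satisfies
\[
T\Pcal(x)-T\Pcal(\hat x)=O\big(\sqrt{M\,\Gamma\log T}+M\log T\big).
\]

\textbf{Instantiations of $\Vcal$:} Let $f_t$ be linear and let $\Xcal_t$ be a product of simplices, one for each request. Suppose that the columns of $A_t$ come from a fixed finite catalog, which includes the zero column for rejection. Within each simplex, transport mass from the coordinates where $x>x'$ to those where $x<x'$. Any subset of these transfers is feasible. Hence (A3) holds when $\Vcal$ contains the normalized differences of catalog vectors. For $G$ we may take any bound on $\|b_t\|_1$ plus the sum, over the requests of a round, of their largest column norm.

For ads with impression targets, the catalog is $\{0,\one_1,\dots,\one_m\}$ and
\[
\Vcal_{\mathrm{ad}}=\{\pm\one_j\}\cup\{(\one_i-\one_j)/2:i\ne j\}.
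\]
Here $K=m(m+1)$, and $\chi\le2$ by total unimodularity. Theorem~\ref{thm:main} gives regret $O(m^2(\Delta+G)\log T)$, and the decisions can be taken integral. Hard integer budgets with welfare in $[0,1]$ are also covered: take $\Ecal(z)=\sum_j[z_j]_+$ and drop the impressions that exceed a budget, which costs at most the penalty. For other catalogs, $K\chi$ may be exponential in $m$.

\textbf{Unknown matrices:} Suppose that $A_t$ is revealed after the decision, and that we play an estimated instance satisfying the same assumptions. Let $V_A\defin\sum_t\max_{x\in\Xcal_t}\|(A_t-\hat A_t)x\|_1$. By (A1), regrets in the two instances differ by at most $2V_A$, and the values of $\Delta$ differ by at most $3V_A$. The first regret bound of Theorem~\ref{thm:main} therefore holds with $\Delta+V_A$ in place of $\Delta$.

\textbf{Complexity:} In the separable case of Theorem~\ref{thm:main}, each round solves $O(K)$ convex programs on the data seen so far. No policies are enumerated. The other two algorithms use centroids or Steiner points, and we make no claim about their running time.

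\textbf{Lower bounds:} Call an input \emph{elementary over $\Vcal$} if $\Ecal=\|\cdot\|_1$, $\Xcal_t=[0,1]$, and every round is of one of three kinds, with $v\in\Vcal$ and $w\in[0,1]$. An \emph{offer} has $f_t(x)=wx$ and $e_t(x)=xv$. A \emph{forced} round has $f_t\equiv0$ and $e_t\equiv-v$. An \emph{idle} round has $f_t\equiv0$ and $e_t\equiv0$. For $\Vcal$ as above, these inputs satisfy (A1)--(A4) with $G=1$. An offer in the direction $(\one_i-\one_j)/2$ is a choice between two ads.

\begin{theorem}\label{thm:lower}
Let $M\ge1$ be an integer, and fix any online algorithm, possibly randomized.
\begin{enumerate}
\item[(a)] Let $m\ge2$, $\gamma>0$ and $T/M\ge(8m(\gamma+1/\gamma))^6$. There are an elementary input over $\Vcal_{\mathrm{ad}}$ and a solution $x$ with $M_e(x)\le M$ such that
\[
\Exp\,\Reg(\hat x)\ge(1+\gamma)\Reg(x)+c\,m^2M\,\frac{\log(T/M)}{\log(1+\gamma)} .
\]
\item[(b)] Under the same conditions, there is such an input with an exactly optimal $x$ for which $M_e(x)\le M$ and $\Exp\,\Reg(\hat x)\ge cm^2M$.
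\item[(c)] Let $\Vcal=-\Vcal$ be any set of unit vectors, possibly infinite, with $k$ pairwise non-parallel elements. For all sufficiently large $T/M$, there are an elementary input over $\Vcal$ and a solution $x$ with $M_e(x)\le M$ such that $\Exp\,\Reg(\hat x)\ge2\Reg(x)+c\,km^{-2}M\log(T/M)$.
\end{enumerate}
\end{theorem}

Part (a) matches the dependence of Theorem~\ref{thm:sharp} on $M$, $\gamma$ and $T$ in its stated range, whenever $\log(T/M)$ is of order $\log T$. Now take $M=1$ and $\gamma=m^2\log T$, with $T$ large. Since $\Delta\le\Reg(x)+1$, the ratio $\Exp\,\Reg(\hat x)/(\Delta+G)$ can be forced above $cm^2\log T/\log(m\log T)$. Theorem~\ref{thm:main} achieves $Cm^2\log T$.

Part (c) and Theorem~\ref{thm:sharp} give a characterization. A guarantee $\Exp\,\Reg(\hat x)\le2\Reg(x)+C_\Vcal M\log T$ against all $x$ with $M_e(x)\le M$ is attainable \emph{if and only if} $\Vcal$ is finite. We leave open the factor $m$ between Theorems~\ref{thm:sharp} and~\ref{thm:lower}(a), and whether $\log T$ is needed when the comparator is exactly optimal.

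\section{Appendix: Proofs}

\subsection{Proof of Lemma~\ref{lem:exchange}}
Take the exchanges of (A3). For each $j$ with $z_j\ne z'_j$, add the exchange
\[
\big(\Ecal_j(z_j)-\Ecal_j(z'_j),\ |z_j-z'_j|,\ \mathrm{sign}(z_j-z'_j)\one_j\big).
\]
The claims about the three sums follow. Put $u_k=\rho_k-\delta_kv_k^\top\lambda$. By (A3) and (A4), carrying out only the exchanges with $u_k>0$ gives a pair whose value of $r_t-\lambda^\top y_t$ exceeds that of $\xi_t$ by at least $\sum_k[u_k]_+$. Thus $g_t(\xi_t,\lambda)\ge\sum_k[u_k]_+$. The second inequality follows from $g_t(\xi'_t,\lambda)=g_t(\xi_t,\lambda)-\sum_ku_k$. \qed

\subsection{Proof of Lemma~\ref{lem:stable}}
Let $V$ be the matrix whose columns are the elements of $\Vcal$. The function $H_t$ is smooth and superlinear. Its Hessian is $VDV^\top$, with $D$ diagonal and positive, and is therefore positive definite. Hence $\nabla H_t$ is a diffeomorphism of $\R^m$.

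Let $\lambda(u)$, $u\in[0,1]$, be the preimage of the segment from $\nabla H_t(\lambda)$ to $\nabla H_t(\mu)$. Put $a_v(u)=Wh'(v^\top\lambda(u)-p_{t,v})$, so that $Va(u)=\nabla H_t(\lambda(u))$. Then $\dot a=DV^\top\dot\lambda$ and $\|V\dot a\|_1\le M+G$. Lemma~\ref{lem:scaled} gives $\|\dot a\|_\infty\le\chi(M+G)=\eps W$. Integrating proves the first claim.

For the second claim we may assume that $v^\top\lambda\le w\le v^\top\mu$. Write $T(w-p_{t,v})=\sinh\alpha$ and $T(v^\top\mu-p_{t,v})=\sinh(\alpha+\beta)$. The first claim gives $0\le\beta\le\eps$. Since $\cosh(\alpha+u)\le e^u\cosh\alpha$ for $u\ge0$,
\[
T(v^\top\mu-w)\le(e^\eps-1)\cosh\alpha\le2\eps(|\sinh\alpha|+1).
\]
Dividing by $T$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:regret}}
\emph{Size bounds.} We have $|v^\top\hat\lambda_t-p_{t,v}|\le2$ and $\arcsinh(2T)+\eps\le\log(5T)$. Hence $\|\nabla H_t(\hat\lambda_t)\|_1\le KQ$. The update reads
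\[
\hat q_t=\nabla H_t(\hat\lambda_t)+e_t(\hat x_t),
\]
so $\|\hat q_t\|_1\le KQ+G$ and $\|\hat z_t\|_1\le2KQ+G$. Also $\|z_t\|_1\le G+2M$ and $KQ\ge40(M+G)$. The first two claims follow.

\emph{One round.} The optimality condition for $\hat\lambda_t$ is $\hat z_t\in\partial\Ecal^\star(\hat\lambda_t)$. Together with the choice of $\hat x_t$, it gives $g_t(\hat\xi_t,\hat\lambda_t)=0$. Lemma~\ref{lem:exchange} then shows that $\rho_k\ge\delta_kv_k^\top\hat\lambda_t$ for all $k\in J_t$.

Let $Z_t=\hat q_t-q_t$, let $\Phi_t$ be the conjugate of $H_t$, and put $\mu_t=\nabla\Phi_t(Z_t)$. The vector
\[
\nabla H_t(\mu_t)-\nabla H_t(\hat\lambda_t)=e_t(\hat x_t)-q_t
\]
has norm at most $M+G$. Lemma~\ref{lem:stable} with $w=\rho_k/\delta_k$ gives
\[
\delta_kv_k^\top\mu_t\le\rho_k+2\eps\big(|\rho_k-\delta_kp_{t,v_k}|+\delta_k/T\big).
\]
This also holds if $\delta_k=0$, because then $\rho_k\ge0$. Summing over $k\in J_t$ and using convexity,
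\begin{equation}\label{eq:step}
\Phi_t(Z_t)-\Phi_t(Z_{t-1})\le\mu_t^\top(Z_t-Z_{t-1})\le r_t(\hat\xi_t)-r_t(\xi_t)+2\eps\sum_{k\in J_t}|\rho_k-\delta_kp_{t,v_k}|+\frac{KQ}T .
\end{equation}

\emph{Moving the anchors.} Put $a_v=Wh'(v^\top\mu_t-p_{t,v})$. Then $\sum_va_vv=Z_t$, and $|a_v|\le Q$ by Lemma~\ref{lem:stable}. Convexity of $h$ gives, for all $\lambda$,
\[
H_{t+1}(\lambda)\ge H_t(\mu_t)+Z_t^\top(\lambda-\mu_t)-\sum_va_v(p_{t+1,v}-p_{t,v}).
\]
It follows that $\Phi_{t+1}(Z_t)\le\Phi_t(Z_t)+Q\|p_{t+1}-p_t\|_1$.

\emph{Summation.} Adding these inequalities and \eqref{eq:step} over $t$ yields
\[
\Phi_T(Z_T)-\Phi_1(0)\le\sum_t\big(r_t(\hat\xi_t)-r_t(\xi_t)\big)+KQ+Q\,\Smove+2\eps\,\Sfit .
\]
Since $H_1\ge0$, we have $\Phi_1(0)\le0$. Since $H_T\le2KQ$ on $[-1,1]^m$, we have
\[
\Phi_T(Z_T)\ge\|Z_T\|_1-2KQ\ge\|\hat q_T\|_1-\|q_T\|_1-2KQ.
\]
Rearranging gives \eqref{eq:three}. \qed

\subsection{Proof of Lemma~\ref{lem:level}}
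Choose $\xi$ with $\Gamma(\xi)+M(\xi)\le B$, and set
\[
\tilde F_t(\lambda)\defin\sum_{s\le t}g_s(\xi_s,\lambda)=F_t(\lambda)-\sum_{s\le t}r_s(\xi_s)+\lambda^\top q_t .
\]
We have $\tilde F_t\ge0$, and $\tilde F_t(\lambda^\star)\le\Gamma(\xi)$ by \eqref{eq:gap}. Hence $F_t(\lambda^\star)-F_t(\lambda)\le\Gamma(\xi)+2M(\xi)\le2B$ on $\Lambda$, so that $\lambda^\star\in\Kcal_t$. Every $\lambda\in\Kcal_t$ satisfies
\[
\tilde F_t(\lambda)\le\tilde F_t(\lambda^\star)+2B+2M(\xi)\le4B.
\]

Fix $v\in\Vcal$. The error $d_t\defin v^\top\lambda^\star-p_{t,v}$ lies in $[0,2]$ and is nonincreasing. In particular, $\Smove\le2K$. Some $\lambda\in\Kcal_t$ has $v^\top\lambda\le p_{t,v}$, so Lemma~\ref{lem:exchange} gives
\begin{equation}\label{eq:evidence}
\sum_{s\le t}\ \sum_{k\in J_s:\,v_k=v}[\rho_k-\delta_kp_{t,v}]_+\le4B\qquad\text{for every }t .
\end{equation}

For an exchange $k\in J_t$ in direction $v$, put $\sigma_k=|\rho_k-\delta_kv^\top\lambda^\star|$. Its contribution to $\Sfit$ is at most $\sigma_k+\delta_kd_t$. If $d_t\le1/T$ or $\delta_kd_t\le4\sigma_k$, this is at most $5\sigma_k+\delta_k/T$.

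Group the other exchanges in direction $v$ according to the interval $(2^{-i},2^{1-i}]$ that contains $d_t$. There are at most $\lceil\log_2(2T)\rceil$ groups. Let $t'$ be the last round represented in a group. Each member $k\in J_t$ has $d_{t'}\ge d_t/2$, and therefore
\[
\rho_k-\delta_kp_{t',v}\ge\delta_kd_{t'}-\sigma_k\ge\delta_kd_t/4 .
\]
By \eqref{eq:evidence} at time $t'$, the sum of $\delta_kd_t$ over the group is at most $16B$.

Over all rounds and directions, $\sum_k\sigma_k\le\Gamma(\xi)+\Gamma(\hat\xi)$ by Lemma~\ref{lem:exchange} and \eqref{eq:gap}. Hence
\[
\Sfit\le5\big(\Gamma(\xi)+\Gamma(\hat\xi)\big)+3KQ+16KB\lceil\log_2(2T)\rceil .
\]
Insert this into \eqref{eq:three}. The coefficient of $\Gamma(\hat\xi)$ on the right is $10\eps=1/2$, so
\[
\Gamma(\hat\xi)\le3B+11KQ+4KB\lceil\log_2(2T)\rceil.
\]
Since $M(\hat\xi)\le2KQ$ and $Q=20\chi(B+G)\log(5T)$, the claim follows. \qed

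\subsection{Proof of Lemma~\ref{lem:chase}}
Write $\Gamma=\Gamma(\xi)$, $\hat\Gamma=\Gamma(\hat\xi)$ and $P=\sum_t\|\pi_t-\pi_{t-1}\|_\infty$. The path that moves to $\lambda^\star$ and stays there shows, by \eqref{eq:gap}, that $\Omega\le1+\hat\Gamma/L$. Thus \eqref{eq:sellke} gives
\[
L\sum_t\phi_t(\pi_t)\le L+\hat\Gamma,\qquad KQP\le2\eps(L+\hat\Gamma).
\]
We have $\Smove\le KP$. For $k\in J_t$ put $u_k=\rho_k-\delta_kv_k^\top\pi_t$. Since $\sum_{k\in J_t}\delta_k\le3KQ$,
\[
\Sfit\le3KQP+\sum_t\sum_{k\in J_t}\big(u_k+2[u_k]_-\big).
\]
For every $\lambda\in\Lambda$, Lemma~\ref{lem:exchange} bounds $\sum_{k\in J_t}[u_k]_-$ by $g_t(\hat\xi_t,\lambda)+3KQ\|\pi_t-\lambda\|_\infty$. As $L\ge3KQ$, this sum is at most $L\phi_t(\pi_t)$. For the signed terms, summation by parts and $\|Z_t\|_1\le2KQ$ give
\[
\sum_t\sum_{k\in J_t}u_k=\Gamma-\hat\Gamma+\|\hat q_T\|_1-\|q_T\|_1-\sum_t\pi_t^\top(Z_t-Z_{t-1})\le\Gamma+4KQ+2KQP .
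\]
Hence $\Sfit\le\Gamma+4KQ+5KQP+2(L+\hat\Gamma)$. By \eqref{eq:three} and $\eps\le1/20$,
\[
\hat\Gamma\le(1+2\eps)\Gamma+4KQ+\tfrac32KQP+4\eps(L+\hat\Gamma)\le(1+2\eps)\Gamma+4KQ+7\eps(L+\hat\Gamma).
\]
Finally, $\eps L=mKQ$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
For an interval $I$ of rounds, a subscript $I$ refers to the input restricted to $I$, with the backlog reset to zero. Lemma~\ref{lem:level} applies to such an input without changing $h$, since its proof uses only that there are at most $T$ rounds. Note also that $\Delta\le\Delta_0\le2GT$.

\emph{Separable penalties.} We play in phases, starting with $B=G$. Each phase runs a fresh copy of the algorithm of Lemma~\ref{lem:level}. Let $I$ be the rounds played so far in the current phase. When round $t$ is revealed, check whether $\Delta_{I\cup\{t\}}\le B$. If not, double $B$ and start a new phase at $t$. A single round has zero cost of pacing, so every phase $I$ satisfies $\Delta_I\le B$.

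By Lemma~\ref{lem:glue}(i), $\Delta_I\le6\Delta$ for all intervals. Thus $B$ never exceeds $\max\{G,12\Delta\}$. There are $O(\log T)$ phases, and their values of $B+G$ sum to $O(\Delta+G)$. Apply Lemma~\ref{lem:level} in each phase, and then Lemma~\ref{lem:glue}(ii) with a plan attaining $\Delta$. This proves the first bound.

\emph{General penalties.} Let $\Delta_I(z)$ be the least value of $\Gamma_I+M_I$ over plans on $I$ whose targets all equal $z$. This function of $z$ is convex and $3T$-Lipschitz. Let $z^\circ$ be the average residual of a solution attaining $\Delta_0$. Then $\|z^\circ\|_1\le G$, and Lemma~\ref{lem:glue}(i) gives $\Delta_I(z^\circ)\le6\Delta_0$ for all $I$.

Maintain a value $B$, initially $G$, and a convex body $\Zcal$, initially the $\ell_1$-ball of radius $2G$. A phase uses the centroid $\bar z$ of $\Zcal$. It runs the algorithm of Lemma~\ref{lem:level} for the separable penalty
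\[
\tilde\Ecal(z)\defin\Ecal(\bar z)+\|z-\bar z\|_1\ \ge\ \Ecal(z).
\]
If a new round $t$ has $\Delta_{I\cup\{t\}}(\bar z)>B$, end the phase before $t$ and replace $\Zcal$ by $\{z\in\Zcal:\Delta_{I\cup\{t\}}(z)\le B\}$. If its volume is now below $(2T)^{-m}$ times the initial volume, double $B$ and reset $\Zcal$. Then start a new phase at $t$ and repeat the check. Phases may be empty.

The new body misses the old centroid. By \citet{Grunbaum}, a closed convex subset that misses the centroid of a convex body has at most a $1-1/e$ fraction of its volume. So each value of $B$ lasts for $O(m\log T)$ phases. Once $B\ge6\Delta_0+3G$, no point within distance $G/T$ of $z^\circ$ is removed, and $B$ is never doubled again. In total there are $O(m\log^2T)$ phases, and their values of $B$ sum to $O(m(\Delta_0+G)\log T)$.

Consider a nonempty phase $I$ and a plan $\xi$ attaining $\Delta_I(\bar z)\le B$. Mark quantities for $\tilde\Ecal$ with a tilde. We have $\widetilde\OPT_I\le\OPT_I$ and
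\[
0\le\tilde\Gamma_I(\xi)=\Gamma_I(\xi)-(\OPT_I-\widetilde\OPT_I).
\]
Hence $\tilde\Delta_I\le B$ and $\OPT_I-\widetilde\OPT_I\le B$. The first inequality lets us apply Lemma~\ref{lem:level}. The second, with $\tilde\Ecal\ge\Ecal$, gives $\Gamma_I(\hat\xi)\le\tilde\Gamma_I(\hat\xi)+B$. Thus $\Gamma_I(\hat\xi)+M_I(\hat\xi)\le CK\chi B\log T$. Lemma~\ref{lem:glue}(ii) completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
For $\eps=\gamma/20$ we have $1-7\eps\ge0.65$ and $1+2\eps\le(1+\gamma)(1-7\eps)$. Lemma~\ref{lem:chase} gives $\Gamma(\hat\xi)\le(1+\gamma)\Gamma(\xi)+17mKQ$, where $Q=20\chi(M+G)\log(5T)/\gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We draw the input from a martingale of prices, as \citet{Braverman25} do for one resource. Here, offers are made only where an exchange price is close to zero. This keeps the comparator close to optimal.

\emph{Sweeps.} A sweep moves one coordinate $\lambda_i$ of a vector $\lambda\in[-1,1]^m$ and keeps the others fixed. It uses a finite set $\mathcal U\subseteq\Vcal$ of directions with $v_i\ge\kappa>0$. Write $v^\top\lambda=v_i(\lambda_i-s_v)$. We require the numbers $s_v$ to be deterministic, to lie in $[-\frac12,\frac12]$, and to be at least $2\eta$ apart, where $0<\eta\le\frac18$. For $\theta=1+2\gamma$ and an integer $n\ge1$, form the grid
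\[
\{-1,1\}\cup\{s_v+\eta\theta^{-l}:v\in\mathcal U,\ 0\le l\le n\}.
\]
Its gaps are at least $d=2\gamma\eta\theta^{-n}$. The points with $l\ge1$ are \emph{active} for $v$. The coordinate $\lambda_i$ starts at an interior grid point and makes $\lceil64/d^2\rceil$ steps of the walk in Lemma~\ref{lem:walk}.

Each step occupies $2M$ rounds, and $\lambda_i$ moves after the first $M$ of them. If the step starts at a point active for $v$, the first $M$ rounds are offers in direction $v$ with $w=v^\top\lambda$. The next $M$ rounds are forced, with residual $-v$, if the walk goes down. They are idle if it goes up. All rounds of the other steps are idle. We perform sweeps on distinct coordinates in succession, and pad with idle rounds up to $T$.

The comparator $x$ accepts the offers of a step in full if the walk goes down, and declines them otherwise. Its residuals sum to zero over each step, so $M_e(x)\le M$.

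\emph{The player's value.} Let $\lambda^{(t)}$ be the price vector in round $t$. It is a martingale for the filtration generated by the prices and the player's random seed, and $e_t(\hat x_t)$ is adapted to this filtration. Since $\|\lambda^{(T)}\|_\infty\le1$,
\[
\Exp\,T\Pcal(\hat x)\le\Exp\sum_t\big(f_t(\hat x_t)-e_t(\hat x_t)^\top\lambda^{(T)}\big)=\Exp\sum_t\big(f_t(\hat x_t)-e_t(\hat x_t)^\top\lambda^{(t)}\big).
\]
Offers and idle rounds contribute zero to the last sum. A downward step from an active point contributes $Mv^\top\lambda$, evaluated \emph{after} the move. On that step the comparator earns $Mv^\top\lambda$, evaluated \emph{before} the move. With $\ell_y\ge1/64$ as in Lemma~\ref{lem:walk}, we obtain
\[
\Exp[\Reg(\hat x)-\Reg(x)]\ge R\defin M\sum_{\text{sweeps}}\ \sum_{v\in\mathcal U}\ \sum_{y\text{ active for }v}v_i\,\ell_y .
\]

\emph{The comparator's regret.} The value $\OPT$ is at most the total reward of all offers. Hence $\Reg(x)$ is at most the reward of the declined offers. An upward step from an active point $y$ has length $2\gamma(y-s_v)$, and the reward declined on it is $Mv_i(y-s_v)$. Therefore $\Exp\,\Reg(x)\le R/(2\gamma)$, and
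\begin{equation}\label{eq:lb}
\Exp[\Reg(\hat x)-(1+\gamma)\Reg(x)]\ge\frac R2\ge\frac{M\kappa n}{128}\sum_{\text{sweeps}}|\mathcal U| .
\end{equation}
Some realization of the prices satisfies the same bound, with expectation over the player's seed only. We take $n=\lfloor\log(T/M)/(4\log\theta)\rfloor$, so that $\theta^{2n}\le\sqrt{T/M}$.

\emph{Part (a).} Fix $\lambda_j=j/m$ for $j\le m/2$. Sweep each $i>m/2$ with $\mathcal U=\{(\one_i-\one_j)/2:j\le m/2\}$, $\kappa=\frac12$ and $\eta=\frac1{4m}$. The number of rounds used is at most
\[
2Mm\big(1+256m^2\gamma^{-2}\sqrt{T/M}\big)\le T,
\]
by the hypothesis on $T/M$. That hypothesis also gives $n\ge1$. As $\log\theta\le2\log(1+\gamma)$, we get $n\ge\log(T/M)/(16\log(1+\gamma))$. Since $\sum|\mathcal U|=\lfloor m^2/4\rfloor$, the claim follows from \eqref{eq:lb}.

\emph{Part (b).} Use the same directions with the grid $\{-1,1\}\cup\{s_v\}$, and let $s_v$ be active for $v$. Now $d=1/m$, and at most $128Mm^3\le T$ rounds are used. All rewards vanish, so $x$ is optimal. The bound on the player's value is unchanged, and $R\ge M\lfloor m^2/4\rfloor/128$.

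\emph{Part (c).} After changes of sign, at least $k/m$ of the given vectors have $v_i\ge1/m$ for a common coordinate $i$. Let $\mathcal U$ consist of these vectors. The vectors $v/v_i$ are distinct. Small generic values of the other coordinates of $\lambda$ therefore make the $s_v$ distinct and place them in $[-\frac12,\frac12]$. Use one sweep with $\kappa=1/m$ and $\gamma=1$. Since $\eta$ does not depend on $T$ or $M$, the sweep takes $O(\sqrt{T/M})$ steps, and fits in $T$ rounds when $T/M$ is large. Now apply \eqref{eq:lb}. \qed

\section{Appendix: Technical lemmas}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{\Alph{lemma}}

The first lemma is a form of the bound on scaled projections of \citet{Stewart} and \citet{Todd}.

\begin{lemma}\label{lem:scaled}
Let $V$ have the elements of $\Vcal$ as columns. If $a=DV^\top\nu$ with $D$ diagonal and positive, then $\|a\|_\infty\le\chi\|Va\|_1$.
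\end{lemma}
\begin{proof}
Consider the polyhedron of vectors $a'$ such that $Va'=Va$, $a'_va_v\ge0$ for all $v$, and $a'_v=0$ whenever $a_v=0$. A nonzero recession direction $u$ would satisfy $0=\nu^\top Vu=\sum_vu_va_v/D_{vv}>0$. So the polyhedron is bounded, and $a$ is a convex combination of its vertices. Each vertex is supported on linearly independent columns, which extend to a basis $U$ from $\Vcal$. Its nonzero entries are entries of $U^{-1}Va$.
\end{proof}

\begin{lemma}\label{lem:glue}
Assume (A1)--(A2), and let $\xi,\hat\xi$ be plans on $\{1,\dots,T\}$.
\begin{enumerate}
\item[(i)] Every interval $I$ satisfies $\Gamma_I(\xi)+M_I(\xi)\le\Gamma(\xi)+6M(\xi)$.
\item[(ii)] For a partition into $n$ intervals, $\Gamma(\hat\xi)+M(\hat\xi)\le\sum_I\big(\Gamma_I(\hat\xi)+M_I(\hat\xi)\big)+\Gamma(\xi)+2nM(\xi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $M_I(\xi)\le2M(\xi)$. By duality on $I$ and \eqref{eq:gap},
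\[
\OPT_I\le\sum_{t\in I}\Dcal_t(\lambda^\star)\le\sum_{t\in I}r_t(\xi_t)+\Gamma(\xi)+2M(\xi),
\]
which gives (i). Next, $\Gamma_I(\xi)\ge0$ gives $\sum_{t\in I}r_t(\xi_t)\le\OPT_I+2M(\xi)$. Summing over the partition shows that $\OPT\le\sum_I\OPT_I+\Gamma(\xi)+2nM(\xi)$. The triangle inequality for the backlogs of $\hat\xi$ now gives (ii).
\end{proof}

\begin{lemma}\label{lem:walk}
Take a finite grid consisting of $\pm1$ and points of $[-\frac34,\frac34]$, with gaps at least $d$. Let $(S_j)$ be the martingale that starts at an interior point, moves to one of the two neighboring points at each step, and stops at $\pm1$. Let $N\ge64/d^2$. For every interior point $y$,
\[
\ell_y\defin\Exp\sum_{j<N:\,S_j=y}[S_{j+1}-S_j]_-=\Exp\sum_{j<N:\,S_j=y}[S_{j+1}-S_j]_+\ \ge\ \frac1{64}.
\]
\end{lemma}
\begin{proof}
The equality is the martingale property. The process $|S_j-y|$ has zero drift except at $y$, so $2\ell_y=\Exp|S_N-y|-|S_0-y|$. Each step before absorption has conditional variance at least $d^2$. The expected absorption time is thus at most $1/d^2$, and Markov's inequality gives $\Exp|S_\infty-S_N|\le1/32$. Since $S_\infty=\pm1$ has mean $S_0$,
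\[
\Exp|S_\infty-y|-|S_0-y|=(1-\max\{S_0,y\})(1+\min\{S_0,y\})\ge1/16 .
\]
Hence $2\ell_y\ge1/32$.
\end{proof}

\end{document}
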